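\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[mathscr]{euscript}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dom}{dom}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}

\begin{document}

\title[Markov games continued beyond explosion]{Zero-sum risk-sensitive piecewise deterministic Markov games continued beyond explosion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies finite-horizon risk-sensitive zero-sum games for piecewise deterministic processes that may explode and are then restarted. The restart law depends on the time and on which of countably many given sets were entered arbitrarily shortly before the explosion. Explosions may themselves accumulate, and no bound is placed on the ordinal length of a play. We assume the usual compactness and continuity conditions, rates that are integrable along the flow, and costs that are bounded above or satisfy a uniform exponential moment bound. We prove that the game has a value and Borel $\varepsilon$-optimal strategies whenever the first jump after a restart is dominated by a fixed measure. On a countable state space this domination is automatic. It cannot be dropped within the usual axioms of set theory (ZFC): we construct an undominated game, with two actions per player and at most two explosions, for which the existence of a value is independent of ZFC.
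\end{abstract}

\maketitle

\section{INTRODUCTION}

This paper is concerned with two-person zero-sum piecewise deterministic Markov games (PDMGs) on a Borel state space, under the risk-sensitive finite-horizon criterion. We ask whether such a game has a value when the process can make infinitely many jumps in finite time and play goes on afterwards.

In the theory of continuous-time games with unbounded rates, explosion is normally excluded by a Lyapunov condition. See \cite{GH,GZ1} for pure jump games and \cite{ZGX} for their risk-sensitive version. Discounted PDMGs are studied in \cite{CD}. Our starting point is the work of Golui \cite{G}, who obtains a value and a Markov saddle point for risk-sensitive PDMGs under two Lyapunov conditions. When explosion is allowed, as in the one-player problem of \cite{GZ2}, it is customary to send the process to a cemetery.

It has been known since Doob \cite{D} and Feller \cite{F} that this is only one possibility. An explosive process can be restarted, with a law that depends on how it exploded. The restarts can accumulate in turn, so the jumps are indexed by countable ordinals. The usual method of solving the Shapley equation and applying the Feynman--Kac formula then breaks down, since the equation does not involve the restart law while the payoffs do.

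The problem is one of determinacy. Martin \cite{M98} proved that Blackwell games with bounded Borel payoffs have a value. This was extended to stochastic games in \cite{MS98} and to payoffs unbounded on one side in \cite{AFPSS}; limsup payoffs on Borel spaces are treated in \cite{MS93}. All these games have length $\omega$. The general theory of games of variable countable length uses large cardinals \cite{N}. Cristau and Horn \cite{CH} prove determinacy without such axioms for deterministic turn-based games of ordinal length on finite graphs. Our restart rule is a stochastic, infinite-state version of their limit transitions.

Our main result, Theorem \ref{thm:main}, gives a value for PDMGs continued through explosions of all countable orders. It is proved in ZFC and uses no Lyapunov function. We assume compactness and continuity in the actions, integrability of the rates along the flow, costs bounded above, and domination of the first jump after a restart. The last condition holds if the jump kernel has a density, and hence for all models with countably many states. It also holds if the restart kernel has a density with respect to a measure that is nonsingular under the flow. Theorem \ref{thm:unb} allows unbounded costs under a moment condition, and it contains the existence of the value in \cite{G}. Exact saddle points need not exist in this generality.

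Theorem \ref{thm:ind} shows what happens without domination. We take a simple game in which the process continues from the limit of its states. For one Borel terminal cost, the existence of a value is independent of ZFC. For another, it is equivalent to the existence of $0^\#$.

The main idea is to compress a play of arbitrary countable length into a perfect-information game of length $\omega$. This auxiliary game does not follow the play in time. It bisects the time interval and closes in on one instant, at which a single inequality is tested. Promised values, and the infimum used in Lemma \ref{lem:tree}, come from \cite{M98}. Checking a long evolution by halving goes back to Savitch \cite{Sav}. To obtain measurable strategies we let the players shrink sets of positive measure, as in the Banach--Mazur game.

Section 2 describes the model. Section 3 contains the assumptions and solves the game between two consecutive jumps. The existence of the value is proved in Section 4, and the independence result in Section 5.

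\section{The game model}

Fix a horizon $T>0$ and a risk-sensitivity coefficient $\lambda>0$. The model is
\[
\mathbb M:=\{S,\ A(t,x),\ B(t,x),\ \phi,\ q,\ c,\ g,\ (G_j)_{j\in\N},\ R\},
\]
with the following components.
\begin{itemize}
\item The state space $S$ is a Borel space. We put $E:=[0,T)\times S$.
\item The action sets $A(t,x)\subset A$ and $B(t,x)\subset B$ are nonempty subsets of Borel spaces and have Borel graphs.
\item The flow $\phi:S\times[0,\infty)\to S$ is Borel, $\phi(x,0)=x$, and $\phi(x,s+t)=\phi(\phi(x,s),t)$.
\item The jump kernel $q(dy|t,x,a,b)$ is a finite nonnegative Borel kernel on $S$. Its total mass $q(t,x,a,b)$ is the jump rate.
\item The cost rate $c(t,x,a,b)$ and the terminal cost $g(x)$ are real Borel functions.
\item The sets $G_j\subset S$ are Borel. The restart kernel $R(dx|t,C)$ is a Borel stochastic kernel on $S$ given $(t,C)\in[0,T]\times2^{\N}$.
\end{itemize}
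As usual, $q$ and $c$ are extended to mixed actions $(\mu,\nu)$ by integration.

A play is a sequence of \emph{events} $Z_\alpha=(T_\alpha,X_\alpha)\in[0,T]\times S$, indexed by the countable ordinals. The times are continuous at limit ordinals and increase strictly until they reach $T$. From then on the sequence is constant. Let $H_\alpha$ be the Borel space of histories $(Z_\beta)_{\beta\le\alpha}$ of this form.

\begin{definition}
A feedback strategy for player 1 is a family $\pi^1=(\pi^1_\alpha)_{\alpha<\omega_1}$ of universally measurable maps $\pi^1_\alpha:H_\alpha\times[0,T]\to P(A)$ such that $\pi^1_\alpha(h,s)$ is carried by $A(s,\phi(X_\alpha,s-T_\alpha))$ for $s\ge T_\alpha$. It is called Borel if every $\pi^1_\alpha$ is Borel. The set of feedback strategies is $\Pi^1$, and $\Pi^2$ is defined in the same way.
\end{definition}

Under Assumption \ref{as:1} below, a pair $(\pi^1,\pi^2)$ and an initial event $Z_0=z\in E$ generate a play as follows, for as long as time $T$ has not been reached.

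\emph{Successor step.} Write $x_s=\phi(X_\alpha,s-T_\alpha)$, and let $\mu_s,\nu_s$ be the mixed actions prescribed by $\pi^1_\alpha,\pi^2_\alpha$. On $(T_\alpha,T)\times S$ the conditional law of $Z_{\alpha+1}$ is
\begin{equation}\label{eq:jump}
\exp\Bigl(-\int_{T_\alpha}^s q(v,x_v,\mu_v,\nu_v)\,dv\Bigr)\,q(dy|s,x_s,\mu_s,\nu_s)\,ds .
\end{equation}
The remaining mass is placed at $(T,x_T)$.

\emph{Limit step.} For a limit ordinal $\alpha$ put
\[
T_\alpha:=\sup_{\beta<\alpha}T_\beta,\qquad
C_\alpha:=\{j:\ X_{\beta+1}\in G_j\text{ for cofinally many }\beta<\alpha\},
\]
and draw $X_\alpha$ from $R(\cdot|T_\alpha,C_\alpha)$. Such an event is a \emph{restart}. The event $Z_0$ and the events $Z_{\beta+1}$ that lie in $E$ are called \emph{ordinary}.

These transition laws are universally measurable \cite[Section 7.7]{BS}. With Kolmogorov's extension theorem at limit ordinals, they define consistent laws on the spaces $H_\alpha$. We write $\E_z^{\pi^1,\pi^2}$ for the expectation.

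The map $\alpha\mapsto\E_z^{\pi^1,\pi^2}T_\alpha$ is nondecreasing on $\omega_1$, so it is eventually constant. Hence $T_\theta=T$ almost surely for some countable $\theta$, which depends on $z$ and on the strategies. The state process is $\xi_s:=\phi(X_\alpha,s-T_\alpha)$ for $T_\alpha\le s<T_{\alpha+1}$, with $\xi_T:=X_\theta$. It is defined up to the horizon. For $z=(t,x)$ let
\[
J^{\pi^1,\pi^2}(z):=\E_z^{\pi^1,\pi^2}\exp\Bigl(\lambda\int_t^Tc(s,\xi_s,\mu_s,\nu_s)\,ds+\lambda g(\xi_T)\Bigr).
\]
Under our hypotheses the exponent is well defined in $[-\infty,\infty)$. Player 1 maximizes and player 2 minimizes the risk-sensitive cost $\lambda^{-1}\ln J$. It is equivalent, and more convenient, to work with $J$.

\begin{definition}
The game has a value at $z$ if
\[
\sup_{\pi^1\in\Pi^1}\inf_{\pi^2\in\Pi^2}J^{\pi^1,\pi^2}(z)=\inf_{\pi^2\in\Pi^2}\sup_{\pi^1\in\Pi^1}J^{\pi^1,\pi^2}(z)=:J^*(z).
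\]
A strategy $\pi^1$ \emph{secures} $r$ at $z$ if $J^{\pi^1,\pi^2}(z)\ge r$ for all $\pi^2$. A strategy $\pi^2$ secures $r$ if $J^{\pi^1,\pi^2}(z)\le r$ for all $\pi^1$. They are $\varepsilon$-optimal if they secure $J^*(z)-\varepsilon$ and $J^*(z)+\varepsilon$, respectively.
\end{definition}

\begin{remark}\label{rem:rules}
If $R$ is the point mass at an absorbing state, we obtain the minimal process used in \cite{G}. A constant $R$ gives Doob's continuation.

Now let $\bar S\supset S$ be a compact metric space with countable base $(O_j)$, and take $G_j=O_j\cap S$. The cluster points of $X_{\beta+1}$ as $\beta\uparrow\alpha$ form the set $\bar S\setminus\bigcup_{j\notin C_\alpha}O_j$. So the restart law can be any Borel function of this set, and in particular of the boundary point through which the process leaves. For $S=\bar S$ this includes the \emph{limit rule}: continue from $\lim X_{\beta+1}$ if the limit exists, and from a fixed state otherwise.
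\end{remark}

\section{Preliminaries}

For $z=(t,x)$ we write $x_s:=\phi(x,s-t)$, $t\le s\le T$.

\begin{assumption}\label{as:1}
For every $(t,x)$:
\begin{enumerate}
\item[(i)] $A(t,x)$ and $B(t,x)$ are compact;
\item[(ii)] $c(t,x,a,b)$ and $q(D|t,x,a,b)$ are continuous in $(a,b)$, for each Borel $D\subset S$;
\item[(iii)] $\int_t^T\max_{a,b}\,(q+|c|)(s,x_s,a,b)\,ds<\infty$.
\end{enumerate}
\end{assumption}

Condition (iii) concerns one flow line at a time and does not restrict the growth of the rates from one line to another.

By \cite[12.13 and 28.8]{K} there are Borel selectors $a_i(t,x)$ and $b_j(t,x)$, $i,j\ge1$, that are dense in $A(t,x)$ and $B(t,x)$. Define a finite kernel on $E$ by
\[
\rho(ds,dy|z):=1_{(t,T)}(s)\sum_{i,j}2^{-i-j}q\bigl(dy|s,x_s,a_i(s,x_s),b_j(s,x_s)\bigr)\,ds .
\]
By (ii), a set that is null for all the pairs $(a_i,b_j)$ is null for every pair of actions. Thus the law \eqref{eq:jump} is always absolutely continuous with respect to $\rho(\cdot|Z_\alpha)$, and the null sets of $\rho$ do not depend on the selectors.

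\begin{assumption}\label{as:2}
There is a finite measure $m$ on $E$ such that
\[
\int_S\rho(\,\cdot\,|t,x)\,R(dx|t,C)\ll m\qquad\text{for all }t<T\text{ and }C\subset\N .
\]
\end{assumption}

In words, the first jump after a restart avoids any given $m$-null set, whatever the players do.

\begin{lemma}\label{lem:suff}
Under Assumption \ref{as:1}, let $m_0$ be a $\sigma$-finite measure on $S$. Each of the following implies Assumption \ref{as:2}.
\begin{enumerate}
\item[(a)] All the measures $q(\cdot|t,x,a,b)$ are absolutely continuous with respect to $m_0$. This covers every countable $S$.
\item[(b)] All the measures $R(\cdot|t,C)$, and the images of $m_0$ under all the maps $\phi(\cdot,s)$, are absolutely continuous with respect to $m_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $m_0$ finite. In case (a) let $m=ds\otimes m_0$.

In case (b) put $\rho_0(dy|s,x)=\sum2^{-i-j}q(dy|s,x,a_i,b_j)$ and
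\[
m(ds,dy)=ds\int_S\frac{\rho_0(dy|s,x)}{1+\rho_0(S|s,x)}\,m_0(dx).
\]
Let $m(N)=0$, and denote the sections of $N$ by $N_s$. For almost every $s$ we have $\rho_0(N_s|s,x)=0$ for $m_0$-almost all $x$. For such $s>t$, it follows that $\rho_0(N_s|s,\phi(x,s-t))=0$ for $R(\cdot|t,C)$-almost all $x$. Fubini's theorem finishes the proof.
\end{proof}

\begin{lemma}\label{lem:null}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $\zeta$ be a probability on $E$. There is a finite measure $\eta$ on $E$, with $\zeta\ll\eta$ and $\zeta\rho\ll\eta$, that has the following property. If $\eta(N)=0$, then for $\eta$-almost every initial event and all pairs of strategies, almost surely no ordinary event lies in $N$.
\end{lemma}

\begin{proof}
Let $\hat\rho(\cdot|z)=\rho(\cdot|z)/(1+\rho(E|z))$ and $\eta=\sum_{n\ge0}2^{-n}(\zeta+m)\hat\rho^{\,n}$. Given a Borel null set $N$, put
\[
N^*=\{z:\ \hat\rho^{\,n}(N|z)>0\text{ for some }n\ge0\}\supset N .
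\]
Since $\eta\hat\rho^{\,n}\le2^n\eta$, we have $\eta(N^*)=0$, and so $m(N^*)=0$. Moreover $\rho(N^*|z)=0$ for $z\notin N^*$.

Start outside $N^*$. The successor of an ordinary event outside $N^*$ is almost surely outside $N^*$. By Assumption \ref{as:2}, so is the successor of a restart. Induction up to $\theta$ gives the claim.
\end{proof}

Next we solve the game up to the first jump. Suppose that $c\le0$ and $g\le0$. A Borel function $f:E\to[0,1]$ is always extended to time $T$ by $f(T,x):=e^{\lambda g(x)}$. For measurable mixed controls $\mu=(\mu_s)$ and $\nu=(\nu_s)$ along the flow line from $z=(t,x)$, put
\[
P^{\mu,\nu}f(z):=\E_z\Bigl[\exp\Bigl(\lambda\int_t^{T_1}c(s,x_s,\mu_s,\nu_s)\,ds\Bigr)f(Z_1)\Bigr].
\]
Let $\val$ denote the value in mixed actions, and define
\[
\mathcal H_f(s,x,w):=\val\Bigl\{\lambda c(s,x,a,b)\,w+\int_S\bigl(f(s,y)-w\bigr)\,q(dy|s,x,a,b)\Bigr\}.
\]

\begin{lemma}\label{lem:step}
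Let Assumption \ref{as:1} hold, with $c,g\le0$. For $z=(t,x)\in[0,T]\times S$ the equation
\begin{equation}\label{eq:ode}
w(s)=e^{\lambda g(x_T)}+\int_s^T\mathcal H_f(v,x_v,w(v))\,dv,\qquad t\le s\le T,
\end{equation}
has a unique continuous solution. Put $\Psi f(z):=w(t)$, so that $w(s)=\Psi f(s,x_s)$.

If $f=f^\gamma$ depends in a jointly Borel way on a parameter $\gamma$ in a Borel space, then $\Psi f^\gamma(z)$ is Borel in $(\gamma,z)$. There are controls $\mu^*,\nu^*$, Borel in $(\gamma,z,s)$, such that
\begin{equation}\label{eq:saddle}
P^{\mu,\nu^*}f^\gamma(z)\le\Psi f^\gamma(z)\le P^{\mu^*,\nu}f^\gamma(z)\qquad\text{for all }\mu,\nu .
\end{equation}
In particular $0\le\Psi f\le1$.
\end{lemma}

\begin{proof}
The expression under $\val$ is continuous in $(a,b)$, so the minimax theorem applies. Its value is Borel in all the variables, because it can be computed over rational mixtures of the $a_i$ and of the $b_j$. The integrand in Assumption \ref{as:1}(iii), multiplied by $1+\lambda$, bounds both $|\mathcal H_f(s,x_s,0)|$ and the Lipschitz constant in $w$. Picard iteration gives existence, uniqueness and Borel dependence.

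The sets of optimal mixed actions at $(s,x_s,w(s))$ are nonempty and compact. They have Borel graphs, since optimality can be tested against the $a_i$ or the $b_j$. So they have Borel selectors $\mu^*,\nu^*$ \cite[28.8]{K}.

Under $(\mu^*,\nu)$ let $k(s)=\exp\int_t^s(\lambda c-q)\,dv$. By \eqref{eq:ode},
\[
(kw)'(s)+k(s)\int_Sf(s,y)\,q(dy|s,x_s,\mu^*_s,\nu_s)\ge0\quad\text{for almost all }s.
\]
Integration over $[t,T]$ gives the right inequality in \eqref{eq:saddle}. The left one is symmetric.
\end{proof}

Finally we recall Borel determinacy, for an arbitrary set of moves.

\begin{thm}[Martin \cite{M75}; see {\cite[20.5]{K}}]\label{thm:martin}
Let two players alternately choose elements of a set, with perfect information, subject to rules that always leave a legal move. Give the set of infinite runs the product of the discrete topologies. If the set of runs won by the first player is Borel, then one of the players has a winning strategy.
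\end{thm}

\section{The existence of the value}

Until the end of the proof of Proposition \ref{prop:key}, Assumptions \ref{as:1} and \ref{as:2} hold, $c,g\le0$, and $\eta$ is a measure given by Lemma \ref{lem:null}. ``Almost everywhere'' refers to $\eta$.

Fix a metric on $E$, and let $\K$ be the family of compact sets $K\subset E$ with $\eta(K)>0$. Every Borel set of positive measure contains members of $\K$ of arbitrarily small diameter. We shall use \emph{exhaustion}: if every non-null Borel subset of $Y$ contains a non-null set from a given family, then countably many disjoint members of the family fill $Y$ up to a null set. A maximal disjoint subfamily does this.

Choose Borel functions $u_n:E\to[0,1]$ that are $L^1(\eta)$-dense among all such functions. A \emph{coded function} is one of the form $\limsup_iu_{n_i}$, and it is specified by its code $(n_i)\in\N^\N$. Every Borel function $E\to[0,1]$ agrees almost everywhere with a coded one.

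A dyadic interval of level $k$ is an interval $I=[i2^{-k}T,(i+1)2^{-k}T)\subset[0,T)$. Its left and right halves are $I^-$ and $I^+$.

\begin{definition}
Let $K\in\K$ and $r\in[0,1]$. The \emph{bisection game} $\mathscr G(K,r)$ is played by Prover and Refuter. Round $k\ge0$ starts from a triple $(I_k,K_k,r_k)$, with $(I_0,K_0,r_0)=([0,T),K,r)$.

Prover chooses a set $K'_k\in\K$ with $K'_k\subset K_k$, of diameter at most $2^{-k}$, that lies in $I_k^-\times S$ or in $I_k^+\times S$. She also chooses a coded function $f_k(F,\cdot)$ for every $F\subset\{0,\dots,k\}$. Refuter then makes one of two moves.
\begin{itemize}
\item He \emph{stays}. He chooses $K_{k+1}\in\K$ inside $K'_k$. Then $I_{k+1}$ is the half of $I_k$ with $K'_k\subset I_{k+1}\times S$, and $r_{k+1}=r_k$, $F_k=\emptyset$.
\item He \emph{leaps}. Then $I_{k+1}=I_k^+$. He chooses $F_k\subset\{0,\dots,k\}$, a set $K_{k+1}\in\K$ inside $I_k^+\times S$, and $r_{k+1}\in[0,1]$ such that $r_{k+1}\le f_k(F_k,\cdot)$ almost everywhere on $K_{k+1}$.
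\end{itemize}
\end{definition}

The number $r_k$ is the payoff that Prover promises to player 1 at the first ordinary event in $I_k$. The function $f_k(F,\cdot)$ is her promise at the first ordinary event in $I_k^+$, given that $F$ lists the indices $j\le k$ of the sets $G_j$ entered during $I_k^-$.

We now define the winner of a run $\gamma$. The intervals $I_k$ shrink to a time $\tau\in[0,T]$.
\begin{itemize}
\item If there are finitely many leaps, the sets $K_k$ eventually decrease to a point $z(\gamma)=(\tau,x)$. Put $F_\infty=\{j:x\in G_j\}$.
\item If there are infinitely many leaps, put $F_\infty=\emptyset$ and $C(\gamma)=\{j:j\in F_k\text{ for infinitely many }k\}$.
\end{itemize}
In both cases let
\[
\bar F_k:=\{0,\dots,k\}\cap\Bigl(F_\infty\cup\bigcup_{l>k}F_l\Bigr).
\]
The intervals $I_k^+$ for which $I_{k+1}=I_k^-$ are disjoint and cover $(\tau,T)$. Define
\[
f^\gamma(z'):=f_k(\bar F_k,z')\qquad\text{if }I_{k+1}=I_k^-\text{ and }z'\in I_k^+\times S,
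\]
and $f^\gamma:=0$ on the rest of $E$. Finally put
\[
\Phi(\gamma):=\begin{cases}\Psi f^\gamma(z(\gamma))&\text{if there are finitely many leaps},\\[2pt]
\int_S\Psi f^\gamma(\tau,x)\,R(dx|\tau,C(\gamma))&\text{otherwise}.\end{cases}
\]
Prover wins the run if and only if
\begin{equation}\label{eq:win}
\limsup_{k\to\infty}r_k\le\Phi(\gamma).
\end{equation}

\begin{lemma}\label{lem:det}
One of the players has a winning strategy in $\mathscr G(K,r)$.
\end{lemma}

\begin{proof}
Prover always has a legal move, and Refuter can always stay. The moves consist of compact sets, codes, finite sets and real numbers, so they are points of Borel spaces. The rules are Borel conditions on these points. Hence the runs form a Borel space.

On this space $\tau$, $z(\gamma)$, $C(\gamma)$ and $\bar F_k$ are Borel, and $f^\gamma(z')$ is jointly Borel. By Lemma \ref{lem:step}, condition \eqref{eq:win} defines a Borel set. This set remains Borel for the finer product of the discrete topologies, so Theorem \ref{thm:martin} applies.
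\end{proof}

Fix a winning strategy $\Sigma$ and $\varepsilon>0$, and put $\varepsilon_k=2^{-2k-1}\varepsilon$. A \emph{position} $p$ of depth $k$ is a sequence of $k$ completed rounds consistent with $\Sigma$. We write $(I_p,K_p,r_p)$ for the resulting triple. If $\Sigma$ belongs to Prover, $\dom p$ denotes the subset of $K_p$ that she chooses next. If it belongs to Refuter, $\dom p:=K_p$. An \emph{extension} of $p$ is a position that has one more round.

\begin{lemma}\label{lem:tree}
For every position $p$ of depth $k$ there are coded functions $f_p(F,\cdot)$, $F\subset\{0,\dots,k\}$, with the following properties.
\begin{enumerate}
\item[(a)] There are countably many extensions of $p$, in which Prover plays $f_p$ and Refuter stays, whose domains are disjoint and fill $\dom p$ up to a null set.
\item[(b)] For each $F$ there are countably many extensions $p'$ of $p$ by a leap with $F_k=F$, and disjoint Borel \emph{cells} $Y_{p'}\subset\dom p'$, such that the following holds for almost every $z\in I_p^+\times S$.
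\begin{itemize}
\item If $\Sigma$ is Prover's, then $z$ lies in a cell $Y_{p'}$, and $r_{p'}\ge f_p(F,z)-\varepsilon_k$.
\item If $\Sigma$ is Refuter's, then either $z$ lies in a cell $Y_{p'}$ and $r_{p'}\le f_p(F,z)+\varepsilon_k$, or $z$ lies in no cell and $1\le f_p(F,z)+\varepsilon_k$.
\end{itemize}
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\Sigma$ is Prover's, and let $f_p$ be the functions that it prescribes. Refuter may stay with any member of $\K$ inside $\dom p$, and the new domain lies in that set. Exhaustion gives (a).

Every non-null Borel subset of $I_p^+\times S$ contains a member of $\K$ on which $f_p(F,\cdot)$ varies by at most $\varepsilon_k$. Refuter may leap to this set, taking for $r_{k+1}$ the infimum of $f_p(F,\cdot)$ on it. Exhaustion gives (b), with $Y_{p'}=\dom p'$.

Suppose that $\Sigma$ is Refuter's. To each extension $p'$ by a leap with $F_k=F$, associate the function equal to $r_{p'}$ on $K_{p'}$ and to $1$ elsewhere. Let $\psi(F,\cdot)$ be the essential infimum of these functions and the constant $1$. We take it to be the pointwise infimum over countably many extensions $p_1,p_2,\dots$ and the constant $1$. Let $f_p(F,\cdot)$ be a coded version of $(\psi(F,\cdot)-\varepsilon_k/2)^+$.

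We claim that $\Sigma$ stays whenever Prover plays $f_p$. If it leapt to $p'$, then
\[
r_{p'}\le f_p(F_k,\cdot)\le(r_{p'}-\varepsilon_k/2)^+\quad\text{almost everywhere on }K_{p'},
\]
so $r_{p'}=0$. By playing zero functions from then on, Prover would keep all later promises at $0$ and win, since $\Phi\ge0$. This proves the claim. Prover can choose $K'_k$ inside any non-null Borel subset of $K_p$, so exhaustion gives (a).

For (b), assign $z$ to the first $p_i$ such that $z\in K_{p_i}$ and $r_{p_i}<\psi(F,z)+\varepsilon_k/2$. If there is none, then $\psi(F,z)=1$. Both inequalities follow from $\psi\le f_p+\varepsilon_k/2$, which holds almost everywhere.
\end{proof}

The next proposition converts $\Sigma$ into a strategy for plays of any countable length.

\begin{proposition}\label{prop:key}
For all $K\in\K$, $r\in[0,1]$ and $\varepsilon>0$ there is $K^*\in\K$, $K^*\subset K$, such that at least one of the following holds.
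\begin{enumerate}
\item[(a)] One Borel strategy of player 1 secures $r-\varepsilon$ at almost every $z\in K^*$.
\item[(b)] One Borel strategy of player 2 secures $r+\varepsilon$ at almost every $z\in K^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Sigma$ be winning in $\mathscr G(K,r)$, and let $K^*$ be the domain of the initial position. Starting from that position and repeatedly taking the extensions in Lemma \ref{lem:tree}, we obtain a countable tree of positions. Let $N$ be a Borel null set containing all the exceptional sets of that lemma for this tree. By Lemma \ref{lem:null}, for almost every $z\in K^*$ and all strategies, the ordinary events avoid $N$ almost surely. We consider only such $z$ and such plays.

\smallskip
\emph{Step 1: positions attached to a play.} Call a dyadic interval $I$ \emph{visited} if it contains the time of an ordinary event, and let $z_I$ be the first such event. By induction on the level we attach to each visited $I$ a position $p(I)$ of the tree, with interval $I$ and with $z_I\in\dom p(I)$.

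To $[0,T)$ we attach the initial position. Let $I$ be visited and of level $k$. To the half that contains the time of $z_I$ we attach the extension of $p(I)$ from Lemma \ref{lem:tree}(a) whose domain contains $z_I$. If the other half is visited too, it must be $I^+$. In that case put
\[
F(I):=\{j\le k:\ \text{some ordinary event lies in }I^-\times G_j\}.
\]
We attach to $I^+$ the extension from Lemma \ref{lem:tree}(b), for $F=F(I)$, whose cell contains $z_{I^+}$.

If there is no such cell, we say that the play is \emph{abandoned} at the event $z_{I^+}$, and we attach no positions for this event or for later ones. This can happen only if $\Sigma$ is Refuter's. Note that $p(I)$ is a Borel function of the history up to $z_I$.

\smallskip
\emph{Step 2: a run attached to each event.} Let $Z_\alpha$ be an ordinary event or a restart, occurring before any abandonment. If it is ordinary, let $I_k$ be the interval of level $k$ that contains $T_\alpha$. If it is a restart, let $I_k=[s_k,t_k)$ be the one with $s_k<T_\alpha\le t_k$. In both cases every $I_k$ has been visited by stage $\alpha$. The positions $p(I_k)$ form a run $\gamma_\alpha$ consistent with $\Sigma$, with $\tau=T_\alpha$. This run is a Borel function of $(Z_\beta)_{\beta\le\alpha}$. For a restart it does not depend on $X_\alpha$.

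Round $k$ of $\gamma_\alpha$ is a leap exactly when $I_{k+1}=I_k^+$ and $I_k^-$ is visited. Therefore:
\begin{equation}\label{eq:partition}
\begin{gathered}
\text{the sets }I_k^-\times S,\text{ over the leap rounds }k,\\
\text{partition the ordinary events before }Z_\alpha .
\end{gathered}
\end{equation}

If $Z_\alpha$ is ordinary, then $z_{I_k}=Z_\alpha$ for large $k$. So there are finitely many leaps, and $z(\gamma_\alpha)=Z_\alpha$. Let $D_\alpha$ be the eventual value of $r_k$.

If $Z_\alpha$ is a restart, the times of the ordinary events accumulate at $T_\alpha$. So there are infinitely many leaps, and \eqref{eq:partition} gives $C(\gamma_\alpha)=C_\alpha$. Let $D_\alpha:=\Psi f^{\gamma_\alpha}(Z_\alpha)$.

Once time $T$ is reached, let $D_\alpha:=e^{\lambda g(X_\alpha)}$. This agrees with the preceding definition for a restart at time $T$. In an abandoned play we put instead $D_\alpha:=1$ from the abandonment on.

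Below a visited interval $I$, the run attached to $z_I$ consists of stays. Hence
\begin{equation}\label{eq:promise}
r_{p(I)}=D_\beta\qquad\text{if }z_I=Z_\beta .
\end{equation}

\smallskip
\emph{Step 3: consecutive runs fit together.} Let $Z_\alpha$ be as in Step 2, and suppose that $T_{\alpha+1}<T$. There is a unique round $k$ of $\gamma_\alpha$ with $I_{k+1}=I_k^-$ and $T_{\alpha+1}\in I_k^+$. Then $Z_{\alpha+1}$ is the first ordinary event in $I_k^+$. Round $k$ is a stay, so $f_k=f_{p(I_k)}$.

By \eqref{eq:partition}, the ordinary events in $I_k^-$ are those that belong to the leap rounds $l>k$, together with $Z_\alpha$ if it is ordinary. Thus $F(I_k)=\bar F_k$, and
\[
f^{\gamma_\alpha}(Z_{\alpha+1})=f_{p(I_k)}\bigl(F(I_k),Z_{\alpha+1}\bigr).
\]

Give each dyadic interval of level $l$ the weight $\varepsilon_l$. Let $e_\alpha$ be the total weight of the intervals both of whose halves have been visited by stage $\alpha$. Then $e_0=0$, the sequence $(e_\alpha)$ is nondecreasing and continuous at limit ordinals, and $e_\alpha\le\sum_l2^l\varepsilon_l=\varepsilon$. In the present situation $e_{\alpha+1}-e_\alpha\ge\varepsilon_k$. Lemma \ref{lem:tree}(b) and \eqref{eq:promise} now give
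\begin{align}
D_{\alpha+1}&\ge f^{\gamma_\alpha}(Z_{\alpha+1})-(e_{\alpha+1}-e_\alpha)&&\text{if $\Sigma$ is Prover's},\label{eq:P}\\
D_{\alpha+1}&\le f^{\gamma_\alpha}(Z_{\alpha+1})+(e_{\alpha+1}-e_\alpha)&&\text{if $\Sigma$ is Refuter's}.\label{eq:R}
\end{align}
Inequality \eqref{eq:R} includes the case of abandonment at $Z_{\alpha+1}$. Both inequalities also hold if $T_{\alpha+1}=T$, by our convention on $f(T,\cdot)$.

\smallskip
\emph{Step 4: Prover wins.} After $Z_\alpha$, let player 1 use the control $\mu^*$ of Lemma \ref{lem:step} for $f^{\gamma_\alpha}$. On histories for which $\gamma_\alpha$ is not defined he uses the selector $a_1$. This is a Borel strategy. Fix any $\pi^2$, let $\mathscr F_\alpha=\sigma(Z_\beta:\beta\le\alpha)$, and put
\[
W_\alpha:=\exp\Bigl(\lambda\int_{T_0}^{T_\alpha}c(s,\xi_s,\mu_s,\nu_s)\,ds\Bigr),\qquad M_\alpha:=W_\alpha D_\alpha+e_\alpha .
\]
Since $c\le0$, the sequence $(W_\alpha)$ lies in $[0,1]$, is nonincreasing, and is continuous at limit ordinals. We show by transfinite induction that the bounded process $(M_\alpha)_{\alpha\le\theta}$ is a submartingale. It is constant once time $T$ is reached, so we only consider the steps up to that point.

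For a successor step, \eqref{eq:P} and \eqref{eq:saddle} give
\[
\E[M_{\alpha+1}|\mathscr F_\alpha]\ge W_\alpha\,\Psi f^{\gamma_\alpha}(Z_\alpha)+e_\alpha\ge M_\alpha .
\]
At an ordinary event, the last inequality is \eqref{eq:win} for the run $\gamma_\alpha$. At a restart it holds by the definition of $D_\alpha$.

Let $\alpha$ be a limit ordinal. Apply the upcrossing inequality to finite subsets of the countable set $\{\beta<\alpha\}$. It shows that $M_{\alpha-}:=\lim_{\beta\uparrow\alpha}M_\beta$ exists almost surely. By bounded convergence, $\E[M_{\alpha-}|\mathscr F_\beta]\ge M_\beta$ for $\beta<\alpha$.

If $Z_\alpha$ is a restart, the indices of the events $z_{I_k}$ are cofinal in $\alpha$. So \eqref{eq:promise} gives $M_{\alpha-}=W_\alpha\limsup_kr_k+e_\alpha$, where $r_k$ refers to $\gamma_\alpha$. Since $C(\gamma_\alpha)=C_\alpha$, condition \eqref{eq:win} yields
\[
\E[M_\alpha\,|\,Z_\beta,\ \beta<\alpha]=W_\alpha\Phi(\gamma_\alpha)+e_\alpha\ge M_{\alpha-}.
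\]
This completes the induction. As $M_0=r$ and $T_\theta=T$ almost surely,
\[
J^{\pi^1,\pi^2}(z)=\E[W_\theta D_\theta]\ge r-\varepsilon .
\]

\smallskip
\emph{Step 5: Refuter wins.} Let player 2 use the control $\nu^*$ for $f^{\gamma_\alpha}$, and the selector $b_1$ where $\gamma_\alpha$ is not defined. Fix any $\pi^1$, and put $M_\alpha:=W_\alpha D_\alpha-e_\alpha$.

Every run $\gamma_\alpha$ now violates \eqref{eq:win}. With \eqref{eq:R} in place of \eqref{eq:P}, all the inequalities of Step 4 are reversed, up to and including an abandonment. From then on $M_\alpha=W_\alpha-e_\alpha$ is nonincreasing and continuous at limit ordinals. So $(M_\alpha)$ is a supermartingale. Since $e^{\lambda g(\xi_T)}\le D_\theta$, we obtain $J^{\pi^1,\pi^2}(z)\le r+\varepsilon$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{as:1} and \ref{as:2} hold, and that $c$ and $g$ are bounded above.
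\begin{enumerate}
\item[(a)] The game has a value at every $z\in E$, and for every $\varepsilon>0$ both players have Borel strategies that are $\varepsilon$-optimal at $z$.
\item[(b)] The value is universally measurable and satisfies the Shapley equation
\[
J^*(t,x)=e^{\lambda g(x_T)}+\int_t^T\mathcal H_{J^*}\bigl(s,x_s,J^*(s,x_s)\bigr)\,ds,\qquad(t,x)\in E .
\]
\end{enumerate}
In particular, if $S$ is countable, Assumption \ref{as:1} and the upper bounds on the costs suffice, whatever the sets $G_j$ and the kernel $R$.
\end{thm}

\begin{proof}
Subtracting constants from $c$ and $g$ multiplies $J$ by a positive function of $t$ and preserves the form of the equation. So we may assume $c,g\le0$.

(a) Take any $\zeta$ in Lemma \ref{lem:null}, and let $\varepsilon=1/n$. For each $r\in\{0,\varepsilon,2\varepsilon,\dots,1\}$, exhaustion fills $E$, up to a null set, with countably many disjoint sets $K^*$ as in Proposition \ref{prop:key}. Form the common refinement of these partitions.

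On each piece let $r^\varepsilon$ be the largest $r$ for which alternative (a) of the proposition holds; it holds trivially for $r=0$. Almost everywhere on that piece, player 1 secures $r^\varepsilon-\varepsilon$. Player 2 secures $r^\varepsilon+2\varepsilon$, by alternative (b) at the next grid point, or trivially if $r^\varepsilon=1$. A strategy may depend on $Z_0$, so we can combine the pieces. We obtain a Borel function $r^\varepsilon$ and Borel strategies $\pi^{1,\varepsilon},\pi^{2,\varepsilon}$ such that
\begin{equation}\label{eq:sandwich}
r^\varepsilon-\varepsilon\le\inf_{\pi^2}J^{\pi^{1,\varepsilon},\pi^2}\le\sup_{\pi^1}J^{\pi^1,\pi^{2,\varepsilon}}\le r^\varepsilon+2\varepsilon\qquad\eta\text{-almost everywhere}.
\end{equation}
The choice $\zeta=\delta_z$ proves (a).

(b) By \eqref{eq:sandwich}, $J^*$ agrees $\eta$-almost everywhere, and hence $\zeta$-almost everywhere, with the Borel function $f=\limsup_nr^{1/n}$. As $\zeta$ is arbitrary, $J^*$ is universally measurable.

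Now take $\zeta=\delta_z$ with $z=(t,x)$. For $t\le s<T$ we have $\rho(\cdot|s,x_s)\le\rho(\cdot|z)\ll\eta$. Starting from $(s,x_s)$, let player 1 use $\mu^*$ for $f$ until $Z_1$, and then $\pi^{1,\varepsilon}$ with initial event $Z_1$. Deleting $Z_0$ does not change the sets $C_\alpha$, so the continuation is the game that starts at $Z_1$. By \eqref{eq:saddle} and \eqref{eq:sandwich}, he secures $\Psi f(s,x_s)-3\varepsilon$. In the same way player 2 secures $\Psi f(s,x_s)+3\varepsilon$.

Thus $J^*(s,x_s)=\Psi f(s,x_s)$, and this function of $s$ solves \eqref{eq:ode}. Since $f=J^*$ outside a $\rho(\cdot|z)$-null set, we may replace $\mathcal H_f$ by $\mathcal H_{J^*}$ in that equation.

The last assertion follows from Lemma \ref{lem:suff}(a).
\end{proof}

The upper bounds on the costs can be replaced by a moment condition. Put $c^*(t,x)=\max_{a,b}c(t,x,a,b)$.

\begin{thm}\label{thm:unb}
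Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $z=(0,x)$. Suppose that for some $\kappa>\lambda(T+1)$,
\[
\Lambda:=\sup_{\pi^1,\pi^2}\E_z^{\pi^1,\pi^2}\Bigl[\int_0^Te^{\kappa c^*(s,\xi_s)}\,ds+e^{\kappa g(\xi_T)}\Bigr]<\infty .
\]
Then the game has a finite value at $z$, and both players have Borel $\varepsilon$-optimal strategies.
\end{thm}

\begin{proof}
Let $Y$ be the exponent in the definition of $J$. Let $Y_n$ be the exponent for the costs $c\wedge n$ and $g\wedge n$. Then $Y-\Delta_n\le Y_n\le Y$, where
\[
\Delta_n=\lambda\int_0^T(c^*(s,\xi_s)-n)^+\,ds+\lambda(g(\xi_T)-n)^+,\qquad\E\Delta_n\le\lambda\kappa^{-1}\Lambda e^{-\kappa n}.
\]
Put $p=\kappa/(\lambda(T+1))>1$. Jensen's inequality gives $\E e^{pY}\le\Lambda$. By H\"older's inequality,
\[
0\le\E\bigl[e^Y-e^{Y_n}\bigr]\le\E\bigl[e^Y(1\wedge\Delta_n)\bigr]\le\Lambda^{1/p}(\E\Delta_n)^{1-1/p}.
\]
So the truncated payoffs converge to $J$ uniformly over all pairs of strategies. Theorem \ref{thm:main} applies to each of them, and the assertion follows.
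\end{proof}

\begin{remark}
(i) The hypotheses of \cite[Theorem 4.2]{G} imply Assumption \ref{as:1} and exclude explosion, so $R$ may be taken to be the point mass at an added absorbing state. By Assumption 3.1(iii) and Lemma 3.1(b) of that paper, where $\lambda\le1$, the moment condition holds with $\kappa=2(T+1)$. So Theorem \ref{thm:unb} contains the existence of the value proved there.

(ii) Saddle points need not exist under the hypotheses of Theorem \ref{thm:main}. Let state $n\in\N$ be left at rate $2^n$. Player 1 chooses whether the jump goes to $n+1$ or to an absorbing state $n^*$, and an explosion leads to an absorbing state $\Delta$. Take $c=0$, $g(n)=0$, $g(n^*)=-1/(n+1)$ and $g(\Delta)=-1$. From state $0$ the value is $J^*=1$. No strategy attains it, because absorption before $T$ always has positive probability.
\end{remark}

\section{Games without domination}

Let $\mathbb D$ be the compact metric space of finite and infinite binary sequences, regarded as a closed subset of $\{0,1,*\}^\N$. Let $Q\subset2^\N\times2^\N$ be Borel. The model $\mathbb M_Q$ has $S=\mathbb D\times\mathbb D$, the constant flow, $A=B=\{0,1\}$, $c=0$ and $g=1_Q$. From a state $(v,w)$ it moves as follows.
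\begin{itemize}
\item If $v$ has finite length $n$, a bit is appended to $v$ at rate $2^n$. This bit is $a$ for even $n$ and $b$ for odd $n$.
\item If $v$ is infinite and $w$ is finite, the same is done to $w$.
\item If both are infinite, the state is absorbing.
\end{itemize}
Restarts follow the limit rule of Remark \ref{rem:rules}. Play begins at time $0$ with two empty sequences. Assumption \ref{as:1} holds, the costs are bounded, and there are at most two explosions.

We have $J=1+(e^\lambda-1)\mathbb P(\xi_T\in Q)$. The holding times do not depend on the actions. So both phases end before $T$ with a probability $p_0>0$ that does not depend on the strategies.

We use standard notation from set theory \cite{J}. The constructible hierarchy is $(L_\alpha)$, and $\omega_1^L$ is the first uncountable ordinal of $L$. For $y\in2^\N$, $\omega_1^y$ is the least ordinal that is not recursive in $y$. An ordinal $\alpha>\omega$ is $y$-admissible if $L_\alpha[y]$ satisfies Kripke--Platek set theory.

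\begin{thm}\label{thm:ind}
There are explicitly defined Borel sets $Q_1$ and $Q_2$ such that:
\begin{enumerate}
\item[(a)] $\mathbb M_{Q_1}$ has a value if and only if $\omega_1^L$ is countable;
\item[(b)] $\mathbb M_{Q_2}$ has a value if and only if $0^\#$ exists.
\end{enumerate}
Consequently, if ZFC is consistent, it neither proves nor refutes that $\mathbb M_{Q_1}$ has a value, and it does not prove Theorem \ref{thm:main} without Assumption \ref{as:2}.
\end{thm}

The proof adapts Martin's cone argument \cite{M68}. The link between determinacy, admissible ordinals and $0^\#$ is due to Harrington \cite{H}. The strength of determinacy in randomized strategies is studied in \cite{MNV}. We use the following facts, where $\le_T$ is Turing reducibility.
\begin{enumerate}
\item[(F1)] If $x\le_Ty$, then $\omega_1^y$ is $x$-admissible. Conversely, every countable $x$-admissible ordinal equals $\omega_1^y$ for some $y\ge_Tx$ \cite{S76}.
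\item[(F2)] If $v$ is hyperarithmetic in $y$, then $\omega_1^v\le\omega_1^y$. For each $y$, we have $\omega_1^{(y,u)}=\omega_1^y$ for Lebesgue almost every $u\in2^\N$ \cite[Chapters II and IV]{S90}.
\end{enumerate}

Given $v$, consider the game in which the players alternately choose the bits of $w$, and player 1 wins if $(v,w)\in Q$. We say that $Q$ \emph{verifies} a set $Y\subset2^\N$ if there are pure strategies $\sigma^1_v,\sigma^2_v$ in this game, universally measurable in $v$, such that $\sigma^1_v$ wins for $v\in Y$ and $\sigma^2_v$ wins for $v\notin Y$.

\begin{lemma}\label{lem:verify}
Every set in the $\sigma$-algebra generated by the analytic sets is verified by a Borel set.
\end{lemma}

\begin{proof}
An analytic set $Y$ is the projection of a Borel set $Y'\subset2^\N\times2^\N$. Let player 1 win if the pair formed by $v$ and his own bits lies in $Y'$. The Jankov--von Neumann theorem \cite[18.1]{K} provides $\sigma^1_v$, and any $\sigma^2_v$ will do.

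For a complement, ignore the first bit and exchange the roles. For a union $\bigcup_nY_n$, player 1 names $n$ by playing $n$ zeros and then a one, and he loses if he never does so. The bits of player 2 are ignored until the next turn of player 1, when the game for $Y_n$ begins.
\end{proof}

\begin{lemma}\label{lem:cone}
Let $\Omega$ be a class of ordinals, and let the Borel set $Q$ verify $Y=\{v:\omega_1^v\in\Omega\}$. Then $\mathbb M_Q$ has a value if and only if, for some $x\in2^\N$, the countable $x$-admissible ordinals are all in $\Omega$ or all outside $\Omega$.
\end{lemma}

\begin{proof}
Suppose that they are all in $\Omega$. Player 1 plays the bits of $x$ in the first phase, so that $x\le_Tv$ and $v\in Y$ by (F1). He then follows $\sigma^1_v$. This gives $\mathbb P(\xi_T\in Q)=p_0$, which is the largest possible probability. If they are all outside $\Omega$, player 2 obtains probability $0$ in the same way. In both cases there is a value.

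Suppose that there is no such $x$, and fix $\pi^1$. Let player 2 play the bits of a sequence $y$ in the first phase. The bit appended at a jump is drawn from the mover's mixed action at that instant. For each finite string of previous bits, the mixed action of player 1 is a universally measurable function of the jump times. These times have a fixed law, so the function is almost surely equal to a Borel one.

Hence there is a Borel map $h$ such that, for every $y$, the first phase can be realized as $v=h(y,u)$. Here $u\in2^\N$ is uniformly distributed and supplies the holding times and the lotteries. If the horizon interrupts the phase, we complete $v$ with zeros for player 1 and the remaining bits of $y$ for player 2.

Choose $x$ such that $h$ is $\Delta^1_1$ in $x$. By (F1) and our hypothesis, there is $y\ge_Tx$ with $\omega_1^y\notin\Omega$. Then $y\le_Tv$, and $v$ is hyperarithmetic in $(y,u)$. By (F2), $\omega_1^v=\omega_1^y$ almost surely, so $v\notin Y$. By following $\sigma^2_v$ in the second phase, player 2 obtains $\mathbb P(\xi_T\in Q)=0$.

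Symmetrically, every $\pi^2$ has a reply for which $\mathbb P(\xi_T\in Q)=p_0$. The lower value is therefore $1$ and the upper value is $1+(e^\lambda-1)p_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ind}]
Let $\Omega_1$ consist of the limit ordinals $\alpha$ such that $L_\alpha$ contains a map of $\omega$ onto each nonzero $\beta<\alpha$. Let $\Omega_2$ consist of those for which the same holds with some fixed $\delta<\alpha$ in place of $\omega$. Both conditions are first-order properties of $L_\alpha$.

The ordinals below $\omega_1^v$ are the order types of the $v$-recursive well-orderings. The statement that the $e$-th $v$-recursive relation is a well-ordering is coanalytic in $v$. For well-orderings of types $\beta,\beta',\delta$, the statement that $L_{\beta'}$ contains a map of $\delta$ onto $\beta$ is analytic: it asserts that there is a countable copy of the hierarchy, along the given well-ordering, that contains such a map. So the sets $\{v:\omega_1^v\in\Omega_i\}$ arise from analytic sets by countable Boolean operations. Let $Q_1,Q_2$ be the Borel sets constructed for them in Lemma \ref{lem:verify}.

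An uncountable cardinal $\kappa$ is $x$-admissible for every $x$. Collapsing a countable elementary submodel of $L_\kappa[x]$ gives a countable $x$-admissible $\alpha$ such that $L_\alpha$ and $L_\kappa$ are elementarily equivalent. By Lemma \ref{lem:cone}, $\mathbb M_{Q_i}$ therefore has no value if one uncountable cardinal lies in $\Omega_i$ and another does not.

(a) If $\omega_1^L=\omega_1$, then $\omega_1\in\Omega_1$ and $\omega_2\notin\Omega_1$, so there is no value. If $\omega_1^L$ is countable, let $x$ code it. Every $x$-admissible ordinal exceeds $\omega_1^L$ and so lies outside $\Omega_1$. Hence there is a value.

(b) If $0^\#$ does not exist, Jensen's covering theorem implies that $\aleph_{\omega+1}$ is the successor cardinal of $\aleph_\omega$ in $L$ \cite[Chapter 18]{J}. Then $\aleph_{\omega+1}\in\Omega_2$ and $\aleph_\omega\notin\Omega_2$, so there is no value.

Suppose that $0^\#$ exists, and let $\alpha$ be $0^\#$-admissible. For each limit $\beta<\alpha$, the well-founded model generated from $0^\#$ by $\beta$ indiscernibles belongs to $L_\alpha[0^\#]$, and so does its transitive collapse. Thus the Silver indiscernibles are cofinal in $\alpha$. They are cardinals of $L$, so $\alpha\notin\Omega_2$. Hence there is a value.

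Finally, $\omega_1^L=\omega_1$ holds in $L$, while $\omega_1^L$ is countable in the forcing extension that collapses it. This proves the last assertion.
\end{proof}

\end{document}
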